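# Exact Equilibria of Two-Person Discounted Stochastic Games: When One Bimatrix Game Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the exact computation of a stationary equilibrium in a finite two-person nonzero-sum discounted stochastic game with rational data. A state is called jointly controlled if its transition probabilities depend on the choices of both players. An algorithm is given which finds an exact equilibrium by solving a single bimatrix game. When the number of jointly controlled states is fixed, the size of this bimatrix game and all the remaining work are polynomial, however many other states there are. When there is no such state, the equilibrium found is rational. Without a bound on their number, the problem is shown to be FIXP-complete, that is, as hard as finding an exact equilibrium of a three-person game. This holds for every fixed rational discount factor in $(0,1)$ and every fixed rational pattern of joint control.

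## 1. Introduction

Rao, Chandrasekaran, and Nair (Ref. 1) described two iterative methods for the zero-sum stochastic games of Shapley (Ref. 2). They closed by proposing to solve two-person nonzero-sum games, in which stationary equilibria are known to exist (Refs. 3–4), by joining their second method to the bimatrix algorithm of Lemke and Howson (Ref. 5). That iteration can cycle even in the zero-sum case, as Van der Wal (Ref. 6) showed. The question behind the proposal remains: is a method for bimatrix games enough to solve two-person stochastic games?

If the players may forgo a small gain, the answer is yes. Finding such an approximate equilibrium belongs to the class PPAD (Ref. 7), for which bimatrix games are complete (Ref. 8). However, an approximate equilibrium may be far from every exact one. Exact equilibria of bimatrix games can be taken rational, while those of three-person games are complete for the algebraic class FIXP of Etessami and Yannakakis (Ref. 9). Discounted stochastic games belong to FIXP (Ref. 10). Hence they are FIXP-complete with three players, but this does not place the two-person case.

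Exact results are available for two special classes. When one player controls all transitions, Parthasarathy and Raghavan (Ref. 11) proved that a rational equilibrium exists, and Nowak and Raghavan (Ref. 12) obtained one from a bimatrix game on the pure stationary strategies. For games of perfect information, Hansen and Nie (Ref. 13) proved rationality and membership in PPAD; theirs is the closest earlier work. Both classes are cases of *switching control*, in which the players move simultaneously but the transitions out of each state depend on only one of them. Filar (Ref. 14) proved rationality for zero-sum switching control games. Also in the zero-sum case, Hansen *et al.* (Ref. 15) gave an exact algorithm that is polynomial for a fixed number of states.

The present paper answers the question in terms of the number $d$ of jointly controlled states. Firstly, for every fixed $d$, one bimatrix game of polynomial size yields an exact equilibrium. This covers all nonzero-sum switching control games, all games with a fixed number of states, and mixtures of the two. Secondly, when $d$ is unrestricted, two-person games are FIXP-complete, and any one pattern of joint control is enough to make them so.

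Several ideas are borrowed. Perturbation by powers of a small number is the classical treatment of degeneracy in pivoting methods. Finding payoffs first and probabilities afterwards is in the spirit of Ref. 13. Separation bounds for algebraic numbers are used for rounding in Ref. 15, and small games serve as arithmetic gates in Refs. 9 and 16. The main new step is a dimension count across the two players. It leaves at most $2d$ unknowns to be found by nonlinear methods, although one jointly controlled state may involve the payoffs of all the others.

## 2. Nonzero-Sum Games with Discounted Payoffs

There are $N$ states. In state $i$, Players I and II choose alternatives $k\le K_i$ and $l\le L_i$ and receive rewards $a_i^{kl}$ and $b_i^{kl}$. The next state is $j$ with probability $p_{ij}^{kl}$. The discount factor is $\beta\in[0,1)$. All data, including $\beta$, are rational and listed in binary, with total length $n$.

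The states are divided into three sets:

- $C_1$ contains those in which the transition probabilities do not depend on $l$. These are controlled by Player I.
- $C_2$ contains the remaining ones in which they do not depend on $k$. These are controlled by Player II.
- $D$ contains all others, the *jointly controlled* states.

A pair of stationary strategies $x=(x_i)$, $y=(y_i)$ is an *equilibrium* if neither player can gain by deviating, whatever the initial state. For $u,w\in\mathbb R^N$, define the matrices

$$A_i(u)=\Big[a_i^{kl}+\beta\sum_j p_{ij}^{kl}u_j\Big],\qquad B_i(w)=\Big[b_i^{kl}+\beta\sum_j p_{ij}^{kl}w_j\Big].\tag{1}$$

Let $S_i$ and $T_i$ be nonempty sets of alternatives of the two players, and let $\Delta(T_i)$ denote the probability vectors supported in $T_i$. Consider the following two systems, each imposed in every state:

$$y_i\in\Delta(T_i),\qquad (A_i(u)y_i)_k\le u_i\ \text{ for all }k,\ \text{ with equality for }k\in S_i;\tag{2}$$

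$$x_i\in\Delta(S_i),\qquad (x_i^{T}B_i(w))_l\le w_i\ \text{ for all }l,\ \text{ with equality for }l\in T_i.\tag{3}$$

System (2) says that $u$ solves the optimality equation of Player I against $y$ and that all alternatives in $S_i$ are optimal. System (3) says the same for Player II. Hence solutions of (2) and (3) form an equilibrium with payoffs $u,w$. Conversely, every equilibrium satisfies them with $S_i,T_i$ equal to its supports. Once these sets are fixed, *the two systems have no unknown in common* and can be solved separately.

A strategy is given *exactly* by a real algebraic number, specified by its minimal polynomial and an isolating interval, together with rational polynomials expressing the probabilities in terms of that number. All coefficients are listed.

The following known results are used.

**(A)** Consider a family of maps $F$ of rational polytopes into themselves. Suppose that they can be evaluated at rational points in polynomial time and have Lipschitz constants of polynomial bit length. Given $\varepsilon>0$ in binary, finding a rational $s$ with $\|F(s)-s\|_\infty\le\varepsilon$ belongs to PPAD (Ref. 9, Section 2). It therefore reduces in polynomial time to finding an equilibrium point of one bimatrix game (Ref. 8).

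**(B)** Let a set be defined by a first-order formula over the reals with a fixed total number of variables. Cylindrical decomposition decides whether the set is empty and, if not, finds an exact algebraic point in it. For a subset of the line, it also finds the endpoints. The time is polynomial in the length of the formula and the degrees (Ref. 17, Chapter 11).

**(C)** A linear program over a real algebraic number field can be solved exactly in time polynomial in its length and the degree of the field (Ref. 18).

**(D)** FIXP consists of the search problems reducible to finding a Brouwer fixed point of a map given by a circuit over $+,-,\times,\div,\max,\min$ with rational constants. A reduction runs in polynomial time and recovers each coordinate of a solution as a rational affine function of one coordinate of a solution of the target problem. Finding an equilibrium of a three-person game in normal form is FIXP-complete (Ref. 9). Finding a stationary equilibrium of a discounted stochastic game belongs to FIXP (Ref. 10).

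## 3. Algorithm

**Theorem 3.1.** Fix an integer $d\ge0$. From a two-person discounted stochastic game with rational data and at most $d$ jointly controlled states, a bimatrix game can be constructed in polynomial time with the following property. From any of its rational equilibrium points, an exact stationary equilibrium of the stochastic game can be computed in polynomial time. If $d=0$, this equilibrium is rational.

A bimatrix game is itself a stochastic game with one state and $d=0$, and the supports of any equilibrium yield a rational one by linear programming. Thus the problem is PPAD-complete for each fixed $d$.

### 3.1. Description and Proof

Put

$$m=N+\sum_i(K_i+L_i),\qquad \eta=2^{-M},\qquad \varepsilon=\eta^{2m+1},$$

where $M=n^c$ and $c$ is a sufficiently large integer depending only on $d$.

*Step (1).* Assign distinct exponents in $\{1,\dots,m\}$ to the pairs $(i,k)$ with $i\in C_1$ and to the states $i\in C_2$. Call them $e(i,k)$ and $e(i)$. Whenever Player I uses alternative $k$ in state $i$, add to his reward the bonus

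$$\delta_i^k=\begin{cases}\eta^{e(i,k)},& i\in C_1,\\ \eta^{e(i)}+\eta^{m+k},& i\in C_2,\\ 0,& i\in D.\end{cases}\tag{4}$$

Give Player II bonuses for her own alternatives in the same way, with $C_1$ and $C_2$ exchanged. The matrices (1) continue to refer to the original rewards.

*Step (2).* For a stationary pair $(x,y)$, let $u$ be the payoff of Player I in the perturbed game, and put $Q_i=A_i(u)y_i+\delta_i$. Let $F$ replace each $x_i$ by the Euclidean projection of $x_i+Q_i$ on the simplex, and each $y_i$ likewise. Using (A) and one bimatrix game, find $(x',y')$ which $F$ moves by at most $\varepsilon$. Put $(\hat x,\hat y)=F(x',y')$. Let $S_i,T_i$ be the supports of this pair and $\hat u$ its payoff to Player I in the perturbed game.

The remaining steps solve (2) for these supports. They are then repeated with the players exchanged to solve (3).

*Step (3).* For $i\in C_2$, choose $k_i\in S_i$ and put

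$$Y_i=\{y\in\Delta(T_i): (a_iy)_k\le(a_iy)_{k'}\ \text{ for all }k\text{ and all }k'\in S_i\},$$

$$g_i(y,u)=(A_i(u)y)_{k_i}.$$

Find vertices $y_i^-$ and $y_i^+$ of $Y_i$ which respectively minimize and maximize $g_i(\cdot,\hat u)$. Let $\Pi$ be the set of points $z=(u,(y_i)_{i\in C_1})$ that satisfy (2) for $i\in C_1$, the bound $\|u\|_\infty\le(2+\max|a_i^{kl}|)/(1-\beta)$, and

$$g_i(y_i^-,u)\le u_i\le g_i(y_i^+,u),\qquad i\in C_2.\tag{5}$$

For $i\in C_1$, the continuation term in (2) does not involve $y_i$. Hence all these conditions are linear, and $\Pi$ is a polytope. By linear programming, find a point $z^\circ\in\Pi$ nearest in the maximum norm to $\hat z=(\hat u,(\hat y_i)_{i\in C_1})$. If $D$ is empty, put $z^*=z^\circ$ and go to Step (5).

*Step (4).* For $i\in D$, consider the linear program in $(y,r)$:

$$\begin{aligned}&\text{minimize } r\text{ subject to }y\in\Delta(T_i),\\ &(A_i(u)y)_k-u_i\le r\ \text{ for all }k,\qquad u_i-(A_i(u)y)_k\le r\ \text{ for }k\in S_i.\end{aligned}\tag{6}$$

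Solve it at the payoff vector $u^\circ$ of $z^\circ$, and record $|T_i|+1$ independent constraints that determine an optimal vertex.

Parametrize the affine hull of $\Pi$ by an affine bijection $t\mapsto z(t)$, with payoff part $u(t)$. Treat the recorded constraints as equations at $u=u(t)$, and let $(y_i(t),r_i(t))$ be their solution by Cramer's rule. Let $W$ be the set of $(t,r)$ such that $z(t)\in\Pi$ and, for every $i\in D$, the determinant is nonzero, $(y_i(t),r_i(t))$ is feasible for (6), and $r_i(t)\le r$. Using (B), find $t^*$ such that $(t^*,0)$ lies in the closure of $W$. Put $z^*=z(t^*)$.

*Step (5).* Read $u^*$ and the vectors $y_i$, $i\in C_1$, from $z^*$. For $i\in C_2$, take $y_i$ on the segment from $y_i^-$ to $y_i^+$ with $g_i(y_i,u^*)=u_i^*$. For $i\in D$, take $y_i$ from an optimal solution of (6) at $u^*$, using (C).

**Proof.** Call a rational number, vector, or linear system *moderate* if its bit length is bounded by a polynomial in $n$ that does not depend on $M$. The symbol $O(\cdot)$ hides factors $2^{\mathrm{poly}(n)}$ that do not depend on $M$. Only finitely many such polynomials occur below, and $c$ is chosen so that $M$ dominates them all.

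*(a) Two facts about linear systems.*

(F1) If a point satisfies a moderate system of linear equations and inequalities up to an error $\gamma=O(\eta)$, then the system has an exact solution within distance $O(\gamma)$ of that point.

Indeed, write the system as $Hz\le h$. If it were infeasible, there would be a moderate $\lambda\ge0$ with $\lambda H=0$ and $\lambda h=-1$. This would give $1\le\gamma\|\lambda\|_1$, which is false. The distance estimate is Hoffman's bound, whose constant has polynomial bit length (Ref. 19, Chapter 10).

(F2) Let $Hz=h$ be moderate. Suppose that a point satisfies some of the equations exactly, and that their rows are linearly independent. Suppose that it satisfies each of the others with residual $\pm\eta^e+O(\eta^{s+1})$, where the exponents $e\in\{1,\dots,s\}$ are distinct. Then all rows of $H$ are linearly independent.

Otherwise $\lambda H=0$ for a moderate $\lambda$ that is nonzero on some equation of the second kind. Evaluation at the given point yields

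$$0=\lambda h+\sum_e\pm\lambda_e\eta^e+O(\eta^{s+1}).$$

The first nonzero term has some order $e_0\le s$ and a moderate coefficient, while the rest is $O(\eta^{e_0+1})$. This is impossible.

*(b) The output of Step (2).* For every stochastic matrix $P$, we have $\|(I-\beta P)^{-1}\|_\infty\le1/(1-\beta)$. Hence the payoffs, the vectors $Q_i$, and $F$ have Lipschitz constants $O(1)$. They can be computed in polynomial time, so (A) applies.

The projection has the form

$$\hat x_i^k=\max\{0,\ x_i'^k+Q_i^k(x',y')-\tau_i\}$$

for some number $\tau_i$. Therefore $Q_i^k(x',y')$ is within $\varepsilon$ of $\tau_i$ for $k\in S_i$ and is at most $\tau_i$ otherwise. Passing to $(\hat x,\hat y)$ changes $Q_i$ by $O(\varepsilon)$, and $\hat u_i=\sum_k\hat x_i^kQ_i^k(\hat x,\hat y)$. Thus

$$(A_i(\hat u)\hat y_i)_k+\delta_i^k\le\hat u_i+O(\varepsilon),\quad\text{with equality up to }O(\varepsilon)\text{ for }k\in S_i.\tag{7}$$

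*(c) States controlled by Player II.* Let $i\in C_2$. Neither the continuation term in (7) nor $\eta^{e(i)}$ depends on $k$. So, for some number $\hat\alpha$,

$$(a_i\hat y_i)_k+\eta^{m+k}\le\hat\alpha+O(\varepsilon),$$

with equality up to $O(\varepsilon)$ on $S_i$. By (F1), $Y_i$ is nonempty and contains a point $\bar y_i=\hat y_i+O(\eta^{m+1})$. Then (7) gives

$$\hat u_i=g_i(\bar y_i,\hat u)+\eta^{e(i)}+O(\eta^{m+1}).\tag{8}$$

Now apply (F2), with $s=2m$, to the system

$$\sum_{l\in T_i}y^l=1,\qquad (a_iy)_k=\alpha\quad(k\in S_i).$$

Its $|S_i|+1$ equations in the $|T_i|+1$ unknowns $(y,\alpha)$ are independent. Consequently,

$$|S_i|\le|T_i|,\quad\text{and }Y_i\text{ is a single point if }|S_i|=|T_i|.\tag{9}$$

*(d) The dimension count.* The vertices $y_i^\pm$ are moderate, and hence so is the system defining $\Pi$. By (7), (8), and the choice of these vertices, $\hat z$ satisfies this system up to $O(\eta)$. By (F1), $\Pi$ is nonempty and $z^\circ=\hat z+O(\eta)$.

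Omitting the coordinates of $y_i$ outside $T_i$, there are $N+\sum_{i\in C_1}|T_i|$ unknowns. The following equations hold on $\Pi$.

- For each $i\in C_1$, the coordinates of $y_i$ sum to one. These equations are independent and hold exactly at $\hat z$.
- For each $i\in C_1$ and $k\in S_i$, equality holds in (2). The residual at $\hat z$ is $-\eta^{e(i,k)}+O(\varepsilon)$.
- For each $i\in C_2$ with $|S_i|=|T_i|$, we have $y_i^-=y_i^+=\bar y_i$, so (5) is an equation. By (8), its residual is $-\eta^{e(i)}+O(\eta^{m+1})$.

By (F2), with $s=m$, all these equations are independent. Put

$$\sigma=\sum_{i\in C_1\cup C_2}(|T_i|-|S_i|).$$

Subtracting the number of equations from the number of unknowns and using (9), we obtain

$$\dim\Pi\le|D|+\sum_{i\in C_1}(|T_i|-|S_i|)+\#\{i\in C_2:|T_i|>|S_i|\}\le d+\sigma.$$

The same argument for Player II gives a nonempty polytope $\Pi'$ with $\dim\Pi'\le d-\sigma$. Therefore

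$$\dim\Pi+\dim\Pi'\le2d.\tag{10}$$

In particular, $t$ has at most $2d$ coordinates.

*(e) Jointly controlled states.* Suppose that $D$ is nonempty, and let $\rho_i(u)$ be the optimal value of (6). It is nonnegative and has Lipschitz constant 2 in the maximum norm. It vanishes exactly when some $y_i$ satisfies (2) in state $i$. By (7), $\rho_i(\hat u)=O(\varepsilon)$, and so $\rho_i(u^\circ)=O(\eta)$. Hence $W$ is nonempty and

$$0\le r^*:=\inf\{r:(t,r)\in W\text{ for some }t\}=O(\eta).$$

The set $W$ is described by polynomially many polynomial conditions in at most $2d+1$ variables. Their degrees are polynomial and their coefficients are moderate, since they come from determinants with moderate affine entries. These determinants can be expanded in polynomial time by interpolation. The number $\eta$ influences which supports, vertices, and constraints are selected, but it does not occur in this description.

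By (B), $r^*$ is therefore a root of a nonzero integer polynomial whose length is polynomial in $n$, independently of $M$. By Cauchy's bound, either $r^*=0$ or $r^*\ge2^{-n^{c'}}$, where $c'$ depends only on $d$. For $c$ large enough, it follows that $r^*=0$.

Since $\Pi$ is compact, some point $(t^*,0)$ lies in the closure of $W$. Such points are defined by a first-order formula with at most $4d+2$ variables, so (B) finds one in polynomial time. We have $z^*\in\Pi$ because $\Pi$ is closed. Also, $\rho_i(u(t))\le r$ on $W$, so continuity gives $\rho_i(u^*)=0$ for all $i\in D$.

*(f) Conclusion.* We check (2) at $u^*$. For $i\in C_1$, it holds by the definition of $\Pi$. For $i\in C_2$, the point required in Step (5) exists by (5), since $g_i$ is linear in $y$. It belongs to $Y_i$, and the continuation term is the same in all rows, so (2) holds. For $i\in D$, it holds because $\rho_i(u^*)=0$.

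System (3) is solved in the same way for the same supports. Hence the two strategies form an equilibrium of the original game. Apart from the solution of the bimatrix game, every step takes polynomial time. If $D$ is empty, only rational arithmetic is used. ∎

### 3.2. Two Remarks

Rationality under switching control extends to data in any subfield of the reals. Take the supports and payoffs of any exact equilibrium and form $\Pi$ as in Step (3). It is a nonempty polytope defined over the subfield, so it has a point with coordinates there. Step (5) stays within the subfield. Thus two-person nonzero-sum discounted switching control games have the ordered field property.

The perturbation in Step (1) matters because, already for $d=1$, some supports carry only equilibria of exponential algebraic degree. Let $\beta>0$ and give Player II zero rewards everywhere. In each of the states $1,\dots,h$, she chooses whether Player I receives 0 or 1, after which the play moves to an absorbing state with zero rewards. Thus $u_j$ is one of her probabilities.

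Add one state with columns $0,\dots,h$. To a polynomial

$$f(y,u)=\sum_ly^l\Big(c_l+\sum_jc_{lj}u_j\Big)$$

associate a row with rewards $\beta\theta c_l$ and probabilities $1/(2h)+\theta c_{lj}$ of moving to $j$. Here $\theta>0$ is small, and the remaining probability goes to the absorbing state. The row pays $\beta\sum_ju_j/(2h)+\beta\theta f$. Using $\sum_l y^l=1$, take rows for the polynomials

$$0,\qquad hy^j-u_j\ \ (1\le j\le h),\qquad hy^ju_j-u_{j+1}\ \ (1\le j<h),\qquad 2u_h-1.$$

There are equilibria in which Player I uses all these rows. In each of them all the polynomials vanish, so $u_1^{2^{h-1}}=1/2$ and $u_1$ has degree $2^{h-1}$.

## 4. Comparison with Three-Person Games

We now remove the bound on $d$. A *pattern* is an array $(\pi^{kl})$, $k\le K$, $l\le L$, of rational probability vectors on a finite set of outcomes. It is *joint* if it depends on both $k$ and $l$. A state *follows* the pattern if it has $K$ rows and $L$ columns and its transition law is $\sum_o\pi_o^{kl}\mu_o$, for some distributions $\mu_o$ on the states. For example, the outcome may simply record whether two binary choices agree.

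**Theorem 4.1.** Fix a rational $\beta\in(0,1)$ and a joint pattern. Consider two-person games with rational data in which every state either follows this pattern, or is controlled by Player I and offers each player at most two alternatives.

(i) Finding a stationary equilibrium of such a game is FIXP-complete.

(ii) For every $r\ge1$, there is such a game with $O(r)$ states, at most $3r$ of them jointly controlled, in which every stationary equilibrium contains a probability of algebraic degree $2^r$.

Here $O(r)$ has its usual meaning.

### 4.1. Three Kinds of States

The games constructed have an absorbing state with zero rewards, which receives all probability not otherwise assigned. From every state it is entered with probability at least $1/2$, whatever the players do. All rewards lie in $[-3,3]$. Hence the payoffs satisfy

$$|u_i|\le6,\qquad |w_i|\le6.\tag{11}$$

Fix any equilibrium. By (2) and (3), $(x_i,y_i)$ is an equilibrium point of the bimatrix game $(A_i(u),B_i(w))$, with payoff $u_i$ to Player I.

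*Maximum states.* Player I has two alternatives, Player II has one, and the rewards are zero. Alternative $k$ leads to state $j_k$ with probability $1/2$. Then

$$u_i=(\beta/2)\max(u_{j_1},u_{j_2}).\tag{12}$$

*Affine states.* Let $\ell(u)=c_0+\sum_jc_ju_j$ have rational coefficients, and let $c_j^+,c_j^-\ge0$ be the positive and negative parts of $c_j$. Put

$$\theta=\frac{\beta}{24(1+|c_0|+\sum_j|c_j|)},\qquad \ell_1=c_0+\sum_jc_j^+u_j,\qquad \ell_2=\frac{\sum_jc_j^-u_j}{1-\theta}.$$

Each player has two alternatives. With $\tau_1=2$ and $\tau_2=-2$, the rewards of Player I are

$$a_i^{1l}=(1-\theta)\tau_l+\theta c_0,\qquad a_i^{2l}=\tau_l.$$

Row 1 leads to $j$ with probability $\theta c_j^+/\beta$, and row 2 with probability $\theta c_j^-/(\beta(1-\theta))$. Player II receives 1 if $l=k$ and 0 otherwise. We claim that

$$|\ell(u)|\le1\quad\text{implies}\quad u_i=\ell(u).\tag{13}$$

Put $\tau=4y_i^1-2$. The two rows pay $(1-\theta)\tau+\theta\ell_1$ and $\tau+\theta\ell_2$. Their difference is $\theta(\tau^*-\tau)$, where

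$$\tau^*=\ell_1-\ell_2=\ell-\theta\ell_2.$$

By (11), $|\theta\ell_2|<1$, so $|\tau^*|<2$. If $\tau<\tau^*$, Player I uses only row 1. Player II cannot affect the transition, so she uses only column 1. This gives $\tau=2$, a contradiction. Likewise, $\tau>\tau^*$ would force $\tau=-2$. Hence $\tau=\tau^*$ and $u_i=\tau^*+\theta\ell_2=\ell(u)$, as claimed. If, in addition, no $u_j$ has a negative coefficient, then $\ell_2=0$ and

$$u_i=4y_i^1-2.\tag{14}$$

*Joint states.* Choose rational weights $\omega_o\in[0,1]$ such that the matrix $E_{kl}=\sum_o\pi_o^{kl}\omega_o$ has a nonconstant row and a nonconstant column. Since the pattern is joint, it suffices to avoid two hyperplanes. Renumber the alternatives so that $E_{11}\ne E_{12}$ and $E_{11}\ne E_{21}$.

Suppose that the players use only their first two alternatives, giving the first probabilities $p$ and $q$. For any $\xi,\zeta$, the expectation of $E_{kl}$ can be written as

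$$\alpha_0+\alpha_1(p-\xi)+\alpha_2(q-\zeta)+\alpha_3(p-\xi)(q-\zeta).$$

At $\xi=\zeta=1$, we have $\alpha_1=E_{11}-E_{21}$ and $\alpha_2=E_{11}-E_{12}$. We may therefore fix rational $\xi,\zeta\in(0,1)$ with $\alpha_1\alpha_2\ne0$.

A joint state $i$ with input state $j$ follows the pattern, with outcome $o$ leading to $j$ with probability $\kappa\omega_o$. Here $\kappa\le1/24$ is a small positive rational constant. For $k,l\le2$, the rewards are

$$a_i^{kl}=-b_i^{kl}=(\mathbf 1_{k=1}-\xi)(\mathbf 1_{l=1}-\zeta).$$

A player who uses any other alternative receives $-3$. All remaining rewards are zero.

By (11), the continuation terms of both players are at most $6\kappa$ in absolute value. Hence the alternatives beyond the second are strictly dominated. For $\kappa$ small enough, the best replies to pure alternatives in the remaining game are strict and cycle as in matching pennies. Both players must therefore mix.

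With $s=\beta\kappa u_j$, the payoff of Player I is

$$\alpha_0s+\alpha_1s(p-\xi)+\alpha_2s(q-\zeta)+(1+\alpha_3s)(p-\xi)(q-\zeta).$$

Since $|\alpha_3|\le2$, we have $|\alpha_3s|\le1/2$. His indifference gives $q-\zeta=-\alpha_1s/(1+\alpha_3s)$, and so

$$u_i=\alpha_0s-\alpha_1\alpha_2\,\frac{s^2}{1+\alpha_3s}.\tag{15}$$

This suffices to square any payoff $X\in[-1,1]$. If $\alpha_3=0$, then (15) with $u_j=X$ already expresses $X^2$ as an affine form in $u_i,u_j$.

Otherwise, put $\lambda=\alpha_3\beta\kappa$ and $f(X)=1/(1+\lambda X)$. The identity

$$\frac1{1+\alpha_3s}=1-\alpha_3s+\alpha_3^2\,\frac{s^2}{1+\alpha_3s}$$

shows that $f(u_j)$ is an affine form in $u_i,u_j$. Use three joint states, with inputs

$$X,\qquad -X,\qquad X'=\frac{f(X)+f(-X)-2}{2\lambda}=\frac{\lambda X^2}{1-\lambda^2X^2}.$$

These inputs lie in $[-1,1]$, so affine states can supply them. Since $f(X')=1-\lambda^2X^2$, the number $X^2$ is again an affine form in the payoffs.

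### 4.2. Simulation of a Fixed Point Problem

**Lemma 4.1.** Let $G:\mathbb R^h\to\mathbb R^h$ be computed by a circuit whose gates are rational affine forms, maxima of two numbers, and squares. Suppose that, on $[-6,6]^h$, all gate values are bounded in absolute value by a given integer $R\ge6$, and that $G$ takes values in $[-1,1]^h$.

Then a game of the class in Theorem 4.1 can be constructed in time polynomial in the length of the circuit and $\log R$, with at most three joint states per square, such that in every equilibrium $(4y_j^1-2)_{j\le h}$ is a fixed point of $G$.

**Proof.** Reserve states $1,\dots,h$, and write $z=(u_1,\dots,u_h)$. For each input and each gate $g$, introduce a state whose payoff is intended to be $g(z)/R$.

An input or an affine gate needs one affine state. A maximum needs a maximum state followed by an affine state that multiplies by $2/\beta$. For a square, Section 4.1 expresses $(g/R)^2$ as an affine form, and an affine state multiplies this form by $R$. Finally, make state $j\le h$ the affine state that multiplies the payoff representing the $j$th output by $R$.

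In any equilibrium, $z\in[-6,6]^h$ by (11). Proceed through the gates in their order of evaluation. If the earlier states have their intended payoffs, then the next affine form has absolute value at most one. By (12), (13), and (15), the next state also has its intended payoff.

Since $G(z)\in[-1,1]^h$, relation (13) applies to the reserved states as well, and gives $z=G(z)$. Their forms have positive coefficients, so (14) gives $z_j=4y_j^1-2$. ∎

**Proof of Theorem 4.1.** Membership in FIXP is part of (D). For hardness, take a three-person game in normal form. Let $U^\nu(z)$ be the vector of expected payoffs of the alternatives of player $\nu$. Its entries are bilinear in the strategies of the other two players and are defined for all real $z$. Let $G^\nu(z)$ be the Euclidean projection of $z^\nu+U^\nu(z)$ on the simplex. This map is also used in Ref. 9.

A fixed point of $G$ is a profile of mixed strategies. By the characterization of a projection, it satisfies $U^\nu(z)\cdot(z'-z^\nu)\le0$ for every mixed strategy $z'$ of each player $\nu$. It is therefore an equilibrium.

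The projection of a vector $q$ has coordinates $\max(0,q_k-\tau)$, where

$$\tau=\max_r\frac{(\text{sum of the }r\text{ largest coordinates of }q)-1}{r}.$$

Sorting can be done with polynomially many maxima and affine gates, and $XY=[(X+Y)^2-(X-Y)^2]/4$. No square depends on the result of another. Hence a bound $R$ of polynomial bit length is obtained by bounding the gates in turn. Lemma 4.1 now gives a reduction of the kind required in (D), which proves (i).

For (ii), apply the lemma, with $h=1$ and $R=7$, to

$$G(z)=\tfrac12+\tfrac14\big[\max(z,0)-\max(z-1,0)\big]^{2^r}.$$

The circuit has $r$ squares and a constant number of other gates. Any fixed point lies in $[1/2,3/4]$ and satisfies

$$z^{2^r}-4z+2=0.$$

This polynomial is irreducible by Eisenstein's criterion. Hence $y_1^1=(z+2)/4$ has degree $2^r$. ∎

Table 1 collects the results.

**Table 1.** Finding one exact stationary equilibrium with two players and rational data.

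| Jointly controlled states | Numbers required | Complexity |
|---|---|---|
| None (switching control) | Rational | PPAD-complete |
| At most a fixed number | Algebraic, of polynomial degree | PPAD-complete |
| Unrestricted, even with one fixed joint pattern | Algebraic, of exponential degree in the worst case | FIXP-complete |

## 5. Discussion and Conclusions

A method for bimatrix games, such as that of Lemke and Howson, solves a two-person discounted stochastic game exactly, with polynomial additional work, when the number of jointly controlled states is fixed. In general, the passage of time gives two players the full algebraic complexity of three. By (D) and Theorem 4.1, the equilibrium problem for discounted stochastic games with any number of players reduces to the two-person problem.

The two theorems also classify all classes obtained by adding prescribed transition patterns to switching control, with rewards unrestricted. If none of the patterns is joint, rational equilibria always exist and the problem is PPAD-complete. If any one is joint, rationality fails and the problem is FIXP-complete.

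The bimatrix game in Step (2) comes from a general reduction and is much larger than the games (1). No claim of practical efficiency is made, and the degree of the polynomial time bound depends on $d$. Theorem 4.1(ii) shows that at least exponential growth in $d$ is unavoidable for exact output in the form of Section 2. For switching control games, it would be useful to have a pivoting method that works directly on the linear conditions of Step (3).
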